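# A min–max proof of the submodularity of the Netflow deployment criterion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Bouhtou, Gaubert and Sagnol that, for $p\in[0,1]$, the trace of the $p$-th power of a sum of positive semidefinite matrices is a nondecreasing submodular function of the set of summands. Earlier proofs rest on the Löwner–Heinz inequality or on the submodularity of the log-determinant, and both are limiting forms of the theorem itself. We give a short proof that assumes neither. For $0<p<1$, a known scalar integral expresses the gain from a new measurement through Rayleigh quotients, in which the information already collected appears only in the denominator. Monotonicity and submodularity can both be read off this formula, and the endpoints follow by continuity. Beyond basic linear algebra, the proof quotes only the Courant–Fischer principle.

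**Keywords:** Experimental design, Submodular functions, Trace inequalities, Min–max principle.

## 1. INTRODUCTION

### 1.1 Background

An operator who wants to estimate the traffic between the origins and destinations of a network can complement its link counts by running Netflow on some interfaces. Each monitored interface has a cost, and adds a positive semidefinite term to the information matrix $M$ of the experiment. Bouhtou, Gaubert and Sagnol [4] score a set of interfaces by $\operatorname{trace}M^p$, with $p\in[0,1]$. Their main theorem [4, Theorem 3.3] states that this score is nondecreasing and submodular. This is what gives the greedy algorithm its approximation guarantee.

### 1.2 Simplification of the proof

For scalars $z,y\ge0$ and $0<p<1$, the difference $(z+y)^p-z^p$ is a fixed positive multiple of

$$\int_0^\infty\log\Big(1+\frac{y}{z+t}\Big)\,t^{p-1}\,dt .$$

It is therefore nonnegative, and it does not increase with $z$. We show that the same reasoning works for matrices, once the fraction $y/(z+t)$ is replaced by the min–max values of a quotient of two quadratic forms.

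Section 2 sets up the problem. Section 3 states the resulting formula, deduces the theorem and recalls its algorithmic consequences. Section 4 compares the argument with earlier ones. The complete proof consists of Section 3.1 and the short appendix.

### 1.3 Related Work

Bouhtou, Gaubert and Sagnol [4] differentiate the gain along the positive definite cone and obtain the sign of the derivative from the Löwner–Heinz inequality. Sagnol [11] extended this argument to functions with an operator antitone derivative, and Niculescu [10] follows the same route.

Audenaert, Hiai and Petz [1, Example 3.6] and Bach [2, Section 4.2] gave the simplest argument that we know of, in the setting of principal submatrices. They write $\lambda^p$ as an integral of the functions $\log(1+\lambda/t)$ and then quote the submodularity of the log-determinant. This is the work closest to ours, and we take the scalar integral from it.

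Friedland and Gaubert [5] combined the same determinantal inequality with Loewner's representation theorem to treat general spectral functions, as did [1, Theorem 4.1]. Bilmes, Bhatt and Das [3] give a recent account of these results.

Our other ingredient is also classical. The monotonicity of generalized eigenvalues goes back to Rayleigh, and these eigenvalues are a standard way to express information gain in Bayesian design (see Jagalur-Mohan and Marzouk [7]). Yoeli and Gour [13] use the eigenvalues of a similarly shifted pencil to prove Frenkel's formula for the relative entropy.

What we contribute is the combination of these two ingredients into one formula for the gain, which leaves only a comparison of scalar fractions to be made.

## 2. BACKGROUND AND PROBLEM STATEMENT

Let $\mathbb S_m^+$ be the cone of real positive semidefinite $m\times m$ matrices. We write $M\preceq M'$ when $x^TMx\le x^TM'x$ for all $x\in\mathbb R^m$. If $M\in\mathbb S_m^+$ has eigenvalues $\lambda_1,\dots,\lambda_m$, we put

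$$\operatorname{trace}M^p=\sum_{\lambda_j>0}\lambda_j^p,\qquad p\in[0,1].$$

This is a continuous function of $p$ on $[0,1]$, and $\operatorname{trace}M^0=\operatorname{rank}M$, as in [4].

Fix arbitrary matrices $M^{(0)},M^{(1)},\dots,M^{(s)}\in\mathbb S_m^+$, which may be singular. For $I\subseteq E=\{1,\dots,s\}$, define

$$M_F(I)=M^{(0)}+\sum_{k\in I}M^{(k)},\qquad \varphi_p(I)=\operatorname{trace}M_F(I)^p .$$

In the network application, $M^{(0)}=A^TA$ comes from the routing matrix and $M^{(k)}={A^{(k)}}^TA^{(k)}$ from the observation matrix of interface $k$. With costs $c_k$ and a budget $B$, the deployment problem is

$$\max\Big\{\varphi_p(I)\ :\ I\subseteq E,\ \sum_{k\in I}c_k\le B\Big\}.\tag{1}$$

We shall use the *Courant–Fischer principle* [6, Theorem 4.2.6]: the $j$-th largest eigenvalue of a real symmetric $m\times m$ matrix $S$ equals

$$\max_{\dim V=j}\ \min_{y\in V\setminus\{0\}}\frac{y^TSy}{y^Ty},\tag{2}$$

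where $V$ ranges over the subspaces of $\mathbb R^m$.

## 3. SUBMODULARITY AND APPROXIMABILITY RESULTS

### 3.1 Submodularity of $\varphi_p$

**Definition.** A function $f:2^E\to\mathbb R$ is *nondecreasing* if $f(I)\le f(J)$ for $I\subseteq J$. It is *submodular* if $f(I\cup J)+f(I\cap J)\le f(I)+f(J)$ for all $I,J\subseteq E$.

For $M,Y\in\mathbb S_m^+$, the *gain* from adding $Y$ to $M$ is

$$\Delta_p(Y\mid M)=\operatorname{trace}(M+Y)^p-\operatorname{trace}M^p .$$

The following lemma, proved in the appendix, is the matrix form of the scalar formula of Section 1.2.

**LEMMA 3.1.** *Let $0<p<1$. There is a constant $C_p>0$ such that, for all $M,Y\in\mathbb S_m^+$,*

$$C_p\,\Delta_p(Y\mid M)=\int_0^\infty\sum_{j=1}^m\log\big(1+\theta_j(t)\big)\,t^{p-1}\,dt,\tag{3}$$

*where*

$$\theta_j(t)=\max_{\dim V=j}\ \min_{x\in V\setminus\{0\}}\ \frac{x^TYx}{x^TMx+t\,x^Tx}.\tag{4}$$

**THEOREM 3.2.** (SUBMODULARITY OF $\varphi_p$) *Let $p\in[0,1]$. For all $M,M',Y\in\mathbb S_m^+$ with $M\preceq M'$,*

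$$0\le\Delta_p(Y\mid M')\le\Delta_p(Y\mid M).\tag{5}$$

*Consequently, $\varphi_p$ is nondecreasing and submodular.*

PROOF. The fraction in (4) is nonnegative, and it does not increase when $M$ is replaced by $M'$. The same is then true of each $\theta_j(t)$. By (3), this proves (5) for $0<p<1$. Continuity in $p$ gives the cases $p=0$ and $p=1$.

Let $I,J\subseteq E$ and $Y=\sum_{k\in J\setminus I}M^{(k)}$. Taking $M=M_F(I\cap J)$ and $M'=M_F(I)$ in (5) gives

$$0\le\varphi_p(I\cup J)-\varphi_p(I)\le\varphi_p(J)-\varphi_p(I\cap J).$$

The first inequality is monotonicity and the second is submodularity. $\square$

**Remark.** For $X,Y,Z\in\mathbb S_m^+$, the choice $M=Z$, $M'=X+Z$ in (5) also gives the trace inequality of [4, Lemma 3.2], for all $p\in[0,1]$:

$$\operatorname{trace}(X+Y+Z)^p+\operatorname{trace}Z^p\le\operatorname{trace}(X+Z)^p+\operatorname{trace}(Y+Z)^p .\tag{6}$$

### 3.2 Approximability of the deployment problem

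As in [4], general results on submodular maximization now apply. The greedy algorithm starts from the empty set and repeatedly adds an interface of largest gain.

**COROLLARY 3.3.** (UNIT-COST CASE) *Let $p\in[0,1]$, let all costs equal $1$, and let $B=n\in\{1,\dots,s\}$. After $n$ steps, the greedy algorithm attains at least a fraction $1-(1-1/n)^n\ge1-1/e$ of the optimum of* (1).

PROOF. Nemhauser, Wolsey and Fisher [9] proved this ratio for every nondecreasing submodular $f$ with $f(\emptyset)=0$. Apply their result to $f=\varphi_p-\varphi_p(\emptyset)$. Adding back $\varphi_p(\emptyset)\ge0$ preserves the bound. $\square$

**COROLLARY 3.4.** (BUDGETED CASE) *Let $p\in[0,1]$, and let the costs and the budget be positive integers. A feasible set attaining at least a fraction $1-1/e$ of the optimum of* (1) *can be found with $O(s^5)$ evaluations of $\varphi_p$.*

PROOF. Sviridenko [12] proved this for every nonnegative nondecreasing submodular function under one knapsack constraint. $\square$

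**Remark.** These ratios refer to $\varphi_p$. For the matrix mean $\Phi_p=(\varphi_p/m)^{1/p}$ with $0<p\le1$, they must be raised to the power $1/p$.

## 4. COMPARISON WITH EARLIER PROOFS

The table lists what each argument needs in order to reach Theorem 3.2.

| | Derivative proof [4, 11] | Log-determinant proof [1, 2] | Present proof |
|---|---|---|---|
| Main result quoted | Löwner–Heinz inequality | Submodularity of $\log\det$ | Courant–Fischer principle |
| Analysis | Fréchet derivative of a trace function | One scalar integral | The same integral |
| Reduction | To positive definite matrices | From sums to principal submatrices of a Gram matrix | None |
| Monotonicity | Separate argument | Separate check for $\log\det$ | Same formula |

The first row matters most, because the results quoted by the two earlier proofs are limiting forms of the statement to be proved.

- Let $0<p<1$ and let $M\preceq M'$ be positive definite. Take $Y=\varepsilon vv^T$ in (5), divide by $\varepsilon$ and let $\varepsilon\to0$. This gives $v^T(M')^{p-1}v\le v^TM^{p-1}v$ for all $v$. After inversion, it is the Löwner–Heinz inequality $M^{1-p}\preceq(M')^{1-p}$.
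- For positive definite $M$, we have $\operatorname{trace}M^p=m+p\log\det M+O(p^2)$. So when $Z$ is positive definite, the first-order term of (6) at $p=0$ is the submodularity of $\log\det$.

The Courant–Fischer principle, in contrast, only describes the spectrum of a single matrix.

The improvement on [1, 2] is one of prerequisites and directness. Their argument is just as short if the determinantal inequality is granted for free, and our min–max step amounts to a direct proof of that inequality for sums of matrices. It also has other elementary proofs, for instance by rank-one updates [8]. Formula (4) treats a summand of any rank at once, without an update formula or an induction.

## 5. CONCLUSIONS AND PERSPECTIVES

For $p\in[0,1]$, the diminishing returns of $\operatorname{trace}M^p$ reduce to the fact that a nonnegative fraction does not increase with its denominator. The power function enters only through the positive weight $t^{p-1}$ in (3). Any other positive weight for which the scalar integral converges is handled in the same way, which recovers further cases of the general theorems of [1, 5, 11].

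## APPENDIX

### Proof of Lemma 3.1

Put $C_p=\int_0^\infty\log(1+1/t)\,t^{p-1}\,dt>0$. This is finite, since the integrand is $O(t^{p-1}\log(1/t))$ at $0$ and $O(t^{p-2})$ at infinity. For $\lambda>0$, the substitution $t=\lambda u$ gives

$$\int_0^\infty\log(1+\lambda/t)\,t^{p-1}\,dt=C_p\,\lambda^p,$$

and the identity is trivial for $\lambda=0$. Sum it over the eigenvalues of $M+Y$, and subtract the sum over those of $M$:

$$C_p\,\Delta_p(Y\mid M)=\int_0^\infty\log\frac{\det(M+t\,\mathrm{Id}+Y)}{\det(M+t\,\mathrm{Id})}\;t^{p-1}\,dt .$$

Fix $t>0$. Write the positive definite matrix $M+t\,\mathrm{Id}$ as $R^TR$ with $R$ invertible, and let $S=R^{-T}YR^{-1}$. The change of variable $y=Rx$ turns (4) into (2), so the $\theta_j(t)$ are the eigenvalues of $S$. The ratio of determinants is therefore

$$\det(\mathrm{Id}+S)=\prod_{j=1}^m\big(1+\theta_j(t)\big),$$

which proves (3). $\square$
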